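# Normalized Cut with Sparse Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge can be supplied to normalized cut as linear constraints, and the cost of enforcing them grows with their number of nonzero coefficients. The $k$ most informative constraints are given by Laplacian eigenvectors, which are dense. We ask how much is lost if each node may appear in only $t$ constraints, where $2\le t\le k$. The answer is a factor of order $\log k/\log t$. Every weighted graph has $O(k)$ such constraints that determine all smooth labelings as accurately as $k$ eigenvectors do, up to this factor in the worst-case squared error. The factor cannot be improved, even on 4-regular graphs and with polynomially many constraints. In particular, $k^{\varepsilon}$ coefficients per node suffice for a constant loss, and a fixed power of $k$ is necessary.

## 1. Introduction

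Spectral relaxation turns normalized cut [19] into an eigenvector problem, and partial knowledge of the desired segmentation can be added as linear equations $B\mathbf g=\mathbf c$ [7, 21]. Xu, Li and Schuurmans [20] solve the constrained problem by a projected power method. Each step multiplies by the graph Laplacian and then projects onto the null space of $B$. On a sparse graph, a step is fast provided that $B$ is sparse too.

That work takes the constraints as given. If we may choose which measurements of the segmentation to obtain, speed and information are in conflict. The constraints confine the iterates to a sphere of some radius $\gamma$, and informative constraints make $\gamma$ small whenever the true segmentation has a small cut. The best $k$ constraints in this sense are the first $k$ eigenvectors, which need $kn$ coefficients on a graph with $n$ nodes. The label and size constraints used in [20] need only $O(n)$.

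In this paper, we determine the tradeoff between these two requirements. With $O(k)$ constraints and $t$ coefficients per node, the best possible guarantee on $\gamma^2$ exceeds that of $k$ eigenvectors by a worst-case factor of

$$\Theta\!\left(\frac{\log k}{\log t}\right),\qquad 2\le t\le k.$$

The constants do not depend on the size, the degrees or the weights of the graph.

Section 2 makes the question precise, and Section 3 constructs the constraints and bounds their error. Earlier work is compared in Section 4. Section 5 proves the matching lower bound, and Section 6 concludes.

## 2. Preliminaries

Consider a graph on a set $V$ of $n$ nodes, with symmetric weights $w(u,v)\ge0$ and degrees $d(u)=\sum_v w(u,v)>0$. Let $W$ and $D$ be the weight and degree matrices, and let $\mathrm{vol}(S)=\sum_{u\in S}d(u)$. The normalized Laplacian $\mathcal L=D^{-1/2}(D-W)D^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants that may change from line to line.

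A segmentation with labels $\mathbf y\in\{\pm1\}^n$ is represented by the unit vector $\mathbf g^*$ proportional to $D^{1/2}(\mathbf y-\bar y\mathbf 1)$, where $\bar y$ is the degree-weighted mean. Its normalized cut equals $\mathbf g^{*\top}\mathcal L\mathbf g^*$. Given the measurements $\mathbf c=B\mathbf g^*$, the relaxation is

$$\min_{\mathbf g}\ \mathbf g^\top\mathcal L\mathbf g\quad\text{subject to}\quad |\mathbf g|=1,\ \ B\mathbf g=\mathbf c. \tag{1}$$

Let $P$ be the orthogonal projection onto the null space of $B$. As observed in [20], the feasible set is a sphere. Its center is $\mathbf n_0=(I-P)\mathbf g^*$ and its radius is $\gamma=|P\mathbf g^*|$. The usual balance condition $\mathbf g^\top D^{1/2}\mathbf 1=0$ adds one coefficient per node and can only decrease $\gamma$, so we leave it out of the count.

Fix $k<n$. The **loss** of $B$ is the smallest $\Lambda\ge0$ such that

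$$\lambda_{k+1}\,|P\mathbf g|^2\le\Lambda\,\mathbf g^\top\mathcal L\mathbf g\qquad\text{for all }\mathbf g\in\mathbb R^n. \tag{2}$$

We assume $\lambda_{k+1}>0$, since otherwise (2) is trivial. Every segmentation then satisfies $\gamma^2\le\Lambda\cdot Ncut/\lambda_{k+1}$. By the Courant–Fischer theorem, a matrix with $k$ rows has loss at least 1, and the first $k$ eigenvectors attain this value.

## 3. Sparse linear constraints

Our goal is a matrix $B$ with $O(k)$ rows, at most $t$ nonzero entries in each column, and loss $O(\log k/\log t)$. Throughout, $2\le t\le k<n$ are integers.

It is convenient to work with $f=D^{-1/2}\mathbf g$, using the inner product $\langle f,h\rangle=\sum_u d(u)f(u)h(u)$ and its norm $\|\cdot\|$. We write $hh^*$ for the operator $f\mapsto\langle h,f\rangle h$. Operators act on vector-valued functions coordinate by coordinate. Put $L=D^{-1}(D-W)/\lambda_{k+1}$ and

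$$\mathcal E(F)=\langle F,LF\rangle=\frac1{2\lambda_{k+1}}\sum_{u,v}w(u,v)\,|F(u)-F(v)|^2 .$$

Let $H$ be the span of the first $k$ eigenvectors of $L$, and let $Q$ be the orthogonal projection onto $H$. Then

$$\|F-QF\|^2\le\mathcal E(F-QF)\le\mathcal E(F). \tag{3}$$

If the rows of $B$ are $D^{1/2}b_1,\dots,D^{1/2}b_m$, then (2) says that every $f$ is within squared distance $\Lambda\mathcal E(f)$ of the span of the $b_i$.

### 3.1. Construction

A **layer** is an orthonormal family of functions with disjoint supports, and $\Pi$ denotes the projection onto its span. A partition of $V$ gives a layer of normalized indicator functions.

A **code** of length $m$ and sparsity $t$ consists of fixed linear functionals $\varphi_1,\dots,\varphi_m$ on $H$ and a random vector $b(u)\in\mathbb R^m$ for each node $u$. Each $b(u)$ has finitely many outcomes, all with at most $t$ nonzero entries. The code estimates $f\in H$ by

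$$\hat f(u)=\sum_i b_i(u)\varphi_i(f).$$

The distribution of $b(u)$ does not depend on $f$. A code is thus a randomized version of the columns of $B$.

**Construction 1**

1. Find two random layers of size $O(k)$. The first captures almost all of each very smooth function. The second captures a small but controlled fraction of each moderately smooth function.
2. From each random layer, select $O(k)$ functions and form a code of sparsity 1.
3. Smooth both codes by a random walk. Feed the bias of the first code, suitably amplified, into the second.
4. Average $\lfloor t/2\rfloor$ independent samples of the combined code.
5. Fix one outcome at each node, and give at most $2k$ exceptional nodes their own label constraints.

The tradeoff arises in steps 3 and 4. For eigenvalues of $L$ up to order $1/j$, the second layer retains a fraction $k^{-O(1/j)}$ of the signal. Amplification increases the variance by $k^{O(1/j)}$, and $t$ samples compensate for this when $j$ is of order $\log k/\log t$.

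### 3.2. Error analysis

Both layers come from one packing argument. Write a vector-valued function as $G(u)=r(u)z(u)$, with $r(u)\ge0$ and $|z(u)|=1$. Then

$$|G(u)-G(v)|^2=(r(u)-r(v))^2+2r(u)r(v)\,(1-z(u)\cdot z(v)). \tag{4}$$

**Lemma 1** *For any such $G$ there are a set $U\subseteq V$ and at most $4k$ nodes $u_i$ such that $\sum_{u\notin U}d(u)r(u)^2\le2\mathcal E(G)$, and each $u\in U$ has $|z(u)\cdot z(u_i)|>1/(4k)$ for some $i$.*

**Proof** The values of $QG$ lie in a subspace $Y$ of dimension at most $k$. Let $U$ consist of the nodes for which the projection of $z(u)$ onto $Y$ has squared length at least $1/2$. Outside $U$ we have $|G(u)-QG(u)|^2\ge r(u)^2/2$, so (3) gives the first claim.

Suppose that $4k$ nodes of $U$ had pairwise $|z(u)\cdot z(v)|\le1/(4k)$. Their Gram matrix would have norm less than 2, so their squared projections onto $Y$ would sum to less than $2k$. This contradicts the definition of $U$. A maximal family in $U$ with such small inner products therefore supplies the $u_i$. ∎

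**Lemma 2** *Let $j\ge1$ be an integer and $\tau=(4k)^{2/j}$. For every vector-valued $F$ there is a layer of size at most $4k$ with*

$$\tau\|\Pi F\|^2\ge\|F\|^2-2j\,\mathcal E(F).$$

**Proof** Write $F=rx$ with $|x(u)|=1$, and set $G=r\,x^{\otimes j}$. Since $1-s^j\le j(1-s)$ on $[-1,1]$, equation (4) gives $\mathcal E(G)\le j\mathcal E(F)$. By Lemma 1, the set $U$ splits into at most $4k$ parts $S_i$ on which $(x(u)\cdot x(u_i))^2\ge1/\tau$.

Put $h_i=1_{S_i}\,(x(u_i)\cdot F)$, and normalize the nonzero $h_i$ to form a layer. The projection of the coordinate $x(u_i)\cdot F$ onto $h_i$ is $h_i$ itself. Hence

$$\|\Pi F\|^2\ge\sum_i\|h_i\|^2\ge\frac1\tau\sum_{u\in U}d(u)r(u)^2\ge\frac{\|F\|^2-2j\mathcal E(F)}\tau .\qquad∎$$

**Lemma 3** *For every vector-valued $F$ there is a partition into at most $72k$ parts with $\|F-\Pi F\|^2\le C\log k\;\mathcal E(F)$.*

**Proof** We may assume that $F$ takes more than $72k$ values. Let $\rho(u,v)=|F(u)-F(v)|$. For $\theta>0$, define $r(u)>0$ by

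$$\sum_v d(v)\,(r(u)-\rho(u,v))_+^2=\theta .$$

The triangle inequality gives $|r(u)-r(v)|\le\rho(u,v)$. The ratio $\|r\|^2/\theta$ is continuous in $\theta$. It equals the number of values of $F$ for small $\theta$, and tends to 1 as $\theta\to\infty$. Choose $\theta$ so that $\|r\|^2=72k\theta$.

Give each node $v$ the mass $d(v)r(v)^2$. The ball $\{v:\rho(u,v)<r(u)\}$ has mass at least $\theta$, because $r(v)\ge r(u)-\rho(u,v)$. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. At most $72k$ are kept, and each $u$ is within distance $2r(u)$ of a kept center. Assigning nodes to these centers gives a partition with $\|F-\Pi F\|^2\le4\|r\|^2$.

It remains to bound $\|r\|^2$. Put

$$\eta(u,v)=\frac{(r(u)-r(v))^2+\rho(u,v)^2}{2r(u)r(v)} .$$

The kernel

$$\frac1{1+\eta(u,v)}=2r(u)r(v)\int_0^\infty e^{-sr(u)^2}e^{-sr(v)^2}e^{-s\rho(u,v)^2}\,ds$$

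has unit diagonal, and it is positive semidefinite because Gaussian kernels are. By the Schur product theorem, there are unit vectors with $z(u)\cdot z(v)=(1+\eta(u,v))^{-p}$, where $p=\lceil13\log(4k)\rceil$. Since $1-(1+\eta)^{-p}\le p\eta$, equation (4) shows that $G=rz$ has $\mathcal E(G)\le(1+2p)\mathcal E(F)$.

If $\rho(u,v)>r(u)/2$, then $r(v)<3\rho(u,v)$, so $\eta(u,v)\ge1/12$ and $z(u)\cdot z(v)\le1/(4k)$. The set $U$ of Lemma 1 is therefore covered by at most $4k$ sets $\{v:\rho(u_i,v)\le r(u_i)/2\}$. On such a set $r(v)\le3(r(u_i)-\rho(u_i,v))$, so its mass is at most $9\theta$. Thus

$$\|r\|^2\le36k\theta+2\mathcal E(G)=\tfrac12\|r\|^2+2\mathcal E(G),$$

and $\|r\|^2\le4(1+2p)\mathcal E(F)$. ∎

These layers depend on $F$. Randomization removes the dependence.

**Lemma 4** *There are a random partition into at most $72k$ parts and a random layer of size at most $4k$, each with finitely many outcomes, whose mean projections $K_1$ and $K_2$ satisfy*

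$$I-K_1\preceq C\log k\;L,\qquad \tau K_2\succeq I-2jL .$$

**Proof** Take $R=I-C\log k\,L$ in the first case and $R=(I-2jL)/\tau$ in the second. Every positive semidefinite operator is $X=\sum_i f_if_i^*$ for some $F=(f_i)$. Lemmas 3 and 2 therefore provide, for each such $X$, an admissible $\Pi$ with $\operatorname{tr}X(\Pi-R)\ge0$. The admissible projections form a compact set. Apply the minimax theorem to its convex hull and to $\{X\succeq0:\operatorname{tr}X=1\}$. It gives a finite convex combination $K$ with $K\succeq R$. ∎

A random layer may use very many functions over all its outcomes. To keep only $O(k)$ of them, we use an adaptive form of the barrier method of [3, 5, 6].

**Lemma 5** *Let $m$ be a positive integer. Suppose finitely many vectors $x_a$ and weights $\nu_a>0$ satisfy $\sum_a\nu_a\le m$, and that $A=\sum_a\nu_ax_ax_a^\top$ has $0<\operatorname{tr}A\le m$. In each of $8m$ rounds we are shown $m\times m$ matrices $X_a\succeq0$ with $\sum_a\nu_aX_a\preceq I$, which may depend on our earlier choices. In round $i$ we can choose an index $a_i$ and a weight $0<\omega_i\le1$ so that the chosen matrices satisfy $\sum_i\omega_iX_{a_i}\preceq9I$ at all times, and at the end*

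$$\sum_i\omega_ix_{a_i}x_{a_i}^\top\succeq A-I/2 .$$

**Proof** Start from $Z=I/2$ and $Y=I$. We maintain $Z,Y\succ0$ with $\operatorname{tr}AZ^{-1}\le2m$ and $\operatorname{tr}Y^{-1}\le m$. In each round put $Z_1=Z-A/(8m)$ and $Y_1=Y+I/m$. The new matrices will be $Z_1+\omega x_ax_a^\top$ and $Y_1-\omega X_a$.

The eigenvalues $\mu$ of $Z^{-1/2}AZ^{-1/2}$ sum to at most $2m$, and those of $AZ_1^{-1}$ are $\mu/(1-\mu/(8m))$. With $\beta=\operatorname{tr}(AZ_1^{-1})^2$, it follows that

$$Z_1\succ0,\qquad\operatorname{tr}AZ_1^{-1}\le4m,\qquad\operatorname{tr}AZ_1^{-1}-\operatorname{tr}AZ^{-1}\le\frac\beta{8m} .$$

By the Sherman–Morrison formula, the first trace does not increase over the round if

$$\frac1\omega\le\ell_a:=\frac{8m}\beta\,x_a^\top Z_1^{-1}AZ_1^{-1}x_a-x_a^\top Z_1^{-1}x_a .$$

For the second trace, note that $\operatorname{tr}Y^{-1}-\operatorname{tr}Y_1^{-1}\ge\operatorname{tr}Y_1^{-2}/m$. Also, $(I-N)^{-1}\preceq I+N/(1-\operatorname{tr}N)$ whenever $N\succeq0$ and $\operatorname{tr}N<1$. Take $N=\omega Y_1^{-1/2}X_aY_1^{-1/2}$. Then $Y$ stays positive definite, and $\operatorname{tr}Y^{-1}$ does not increase, if

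$$\frac1\omega>\ell'_a:=m\,\frac{\operatorname{tr}Y_1^{-2}X_a}{\operatorname{tr}Y_1^{-2}}+\operatorname{tr}Y_1^{-1}X_a .$$

Now $\sum_a\nu_a\ell_a\ge4m$ and $\sum_a\nu_a(\ell'_a+1)\le3m$. Some $a$ therefore has $\ell_a>\ell'_a+1$, and we choose it with $\omega=1/\ell_a$. Both conclusions follow from $Y,Z\succ0$. ∎

We first apply this lemma to $K_1$, obtaining a coarse code.

**Lemma 6** *There is a code $f\mapsto\hat f$ of length $576k$ and sparsity 1 with $\mathbb E\|f-\hat f\|^2\le C\log k\;\mathcal E(f)$ for all $f\in H$.*

**Proof** Write $K_1=\sum_S\nu_Sx_Sx_S^*$, where $x_S=1_S/\|1_S\|$ and $\nu_S$ is the probability that $S$ is a part. Let $f_S$ be the degree-weighted mean of $f$ on $S$, and put $X_S(f)=\|1_S(f-f_S)\|^2$. Then

$$\mathcal E_1(f):=\langle f,(I-K_1)f\rangle=\sum_S\nu_SX_S(f)\le C\log k\;\mathcal E(f).$$

Regard the $X_S$ as quadratic forms on $H$ modulo the null space of $\mathcal E_1$, with inner product $\mathcal E_1$, and pad their matrices with zeros. Lemma 5 with $m=72k$ gives sets $S_i$ and weights $\omega_i$ with $\sum_i\omega_iX_{S_i}\le9\mathcal E_1$ on $H$.

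Let $\kappa=\sum_i\omega_i1_{S_i}$ and $U=\{u:\kappa(u)<1/4\}$. At a node $u\notin U$, output $f_{S_i}$ with probability $\omega_i1_{S_i}(u)/\kappa(u)$. These nodes contribute at most $36\,\mathcal E_1(f)$ to the expected squared error.

We next route the nodes of $U$ to the other nodes. For $J\subseteq U$, Lemma 5 gives

$$\frac{\mathrm{vol}(J)}4\ge\langle\kappa,1_J\rangle\ge\sum_i\omega_i\langle x_{S_i},1_J\rangle^2\ge\frac{\mathrm{vol}(J)}2-\mathcal E_1(1_J).$$

The weights $w_1(u,v)=d(u)K_1(u,v)$ are symmetric and nonnegative, with row sums $d(u)$. The cut of $J$ under these weights is $\mathcal E_1(1_J)$, which is thus at least $\mathrm{vol}(J)/4$. By max-flow min-cut, there is a flow $0\le q(u,v)\le w_1(u,v)$, for $u\in U$ and $v\in V$, with

$$o(u):=\sum_vq(u,v)=\frac{d(u)}4+\sum_{v\in U}q(v,u)\qquad(u\in U).$$

In particular $d/4\le o\le d$ on $U$. Consider the walk that moves from $u$ to $v$ with probability $q(u,v)/o(u)$ and stops when it leaves $U$. Let $\sigma(u)$ be its endpoint.

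One step carries the measure $o$ on $U$ to a measure whose restriction to $U$ is $o-d/4\le\frac34o$. If we start instead from $d\le4o$, the mass crossing $(u,v)$ in step $i+1$ is at most $4(3/4)^iw_1(u,v)$. Hence the walk stops almost surely, and at most $16d(v)$ mass stops at $v$. Minkowski's inequality gives

$$\sum_{u\in U}d(u)\,\mathbb E\big(f(u)-f(\sigma(u))\big)^2\le\Big(\sum_{i\ge0}\sqrt{8(3/4)^i\mathcal E_1(f)}\Big)^2\le C\mathcal E_1(f).$$

At $u\in U$, output a fresh sample of the estimate at $\sigma(u)$. These nodes contribute at most $(2C+2\cdot16\cdot36)\,\mathcal E_1(f)$. ∎

The functions selected from $K_2$ could overlap heavily at some nodes, which would make them expensive to sample. We control this by raising the price of a node each time it is used.

**Lemma 7** *There are an operator $M\succeq0$ and a code $\psi\mapsto\tilde\psi$ of length $32k$ and sparsity 1 such that, for all $\psi\in H$,*

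$$\mathbb E\tilde\psi=M\psi,\qquad\mathbb E\|\tilde\psi\|^2\le C\|\psi\|^2,\qquad\tau\langle\psi,M\psi\rangle\ge\|\psi\|^2-2j\mathcal E(\psi).$$

**Proof** Write $K_2=\sum_a\nu_ah_ah_a^*$, where $h_a$ is a unit function with support $S_a$. Then $\sum_a\nu_a\le4k$ and $\sum_a\nu_a1_{S_a}\le1$. We run Lemma 5 with $m=4k$ and $x_a=(QK_2Q)^{-1/2}Qh_a$, working on the range of $QK_2Q$. This range is nonzero because $\langle1,K_21\rangle>0$, and $A$ is the identity on it.

For a price function $\xi\ge0$ on $V$, define a quadratic form on $H$ by

$$N_\xi(\psi)=\sum_a\nu_a\langle\xi,h_a^2\rangle\langle h_a,\psi\rangle^2 .$$

Start from $\xi_0=1$, for which $N_{\xi_0}\preceq I$. In round $i$, with $\xi=\xi_{i-1}$, present the forms

$$X_a(\psi)=\tfrac14N_{\xi1_{S_a}}(\psi)+\tfrac14\langle\xi,h_a^2\rangle\langle h_a,\psi\rangle^2 .$$

Denote the chosen function by $h_i$ and its support by $S_i$, and set $\xi_i=\xi_{i-1}(1+\omega_i1_{S_i}/36)$.

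These forms satisfy $\sum_a\nu_aX_a\preceq N_\xi/2$, and the update increases $N_\xi$ by at most $\omega_iX_{a_i}/9$. By induction $N_\xi\preceq2I$ throughout, so every round meets the hypothesis of Lemma 5.

Put $M=2\sum_i\omega_ih_ih_i^*$. Lemma 5 gives $QMQ\succeq QK_2Q$, and the third claim follows from Lemma 4.

The numbers $\pi_i(u)=1/\xi_{i-1}(u)-1/\xi_i(u)$ sum to at most 1, and $\pi_i\ge\omega_i/(37\xi_{i-1})$ on $S_i$. At node $u$, output $2\omega_ih_i(u)\langle h_i,\psi\rangle/\pi_i(u)$ with probability $\pi_i(u)$, and output zero with the remaining probability. The mean is $M\psi$, and

$$\mathbb E\|\tilde\psi\|^2\le148\sum_i\omega_i\langle\xi_{i-1},h_i^2\rangle\langle h_i,\psi\rangle^2\le148\cdot36\,\|\psi\|^2 .\qquad∎$$

Before combining the two codes, we show how to turn a code into a fixed constraint matrix.

**Lemma 8** *Suppose a code of length $m$ and sparsity $t$ satisfies $\mathbb E\|f-\hat f\|^2\le\Lambda\mathcal E(f)$ on $H$, where $\Lambda>0$. Then some matrix with at most $m+2k$ rows and at most $t$ nonzero entries per column has loss at most $3\Lambda+1$.*

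**Proof** If $\mathcal E(f)=0$, every outcome estimates $f$ exactly. The functional $f\mapsto\sqrt{d(u)/\Lambda}\,(f(u)-\hat f(u))$ is therefore defined on $H$ modulo the null space of $\mathcal E$. In the inner product $\mathcal E$, it is a random vector $\zeta_u$ of dimension at most $k$. The matrices $\Sigma_u=\mathbb E\zeta_u\zeta_u^\top$ satisfy $\sum_u\Sigma_u\preceq I$.

Start from $Z=I$ and visit the nodes in turn. At node $u$, let $s=\operatorname{tr}Z^{-1}\Sigma_u$, so that $\det(Z+2\Sigma_u)\ge(1+2s)\det Z$.

- If $s>1/2$, call $u$ exceptional and replace $Z$ by $Z+2\Sigma_u$. The determinant at least doubles.
- Otherwise fix an outcome with $\zeta_u^\top Z^{-1}\zeta_u\le s$, and replace $Z$ by $Z+2\Sigma_u-\zeta_u\zeta_u^\top$. The matrix stays positive definite, and its determinant is multiplied by at least $(1+2s)(1-s)\ge1$.

At the end $0\prec Z\preceq3I$. Hence there are at most $k\log_23<2k$ exceptional nodes, and the fixed outcomes satisfy $\sum\zeta_u\zeta_u^\top\preceq3I$.

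Let $b_1,\dots,b_m$ take their fixed values at ordinary nodes and vanish at exceptional ones. Add the indicator of each exceptional node. Every $f\in H$ is within squared distance $3\Lambda\mathcal E(f)$ of the span of these functions. By (3) and Cauchy–Schwarz, an arbitrary $f$ is within distance

$$\sqrt{3\Lambda\mathcal E(Qf)}+\sqrt{\mathcal E(f-Qf)}\le\sqrt{(3\Lambda+1)\mathcal E(f)} .\qquad∎$$

**Theorem 1** *For every weighted graph and all integers $2\le t\le k<n$, there is a matrix $B$ with at most $610k$ rows and at most $t$ nonzero entries per column whose loss is at most $C\log k/\log t$.*

**Proof** For $t<2^{13}$, this follows from Lemmas 6 and 8. Otherwise set

$$j=\lceil12\log k/\log t\rceil,\qquad\delta=k^{-1/j}.$$

Then $t^{-1/12}\le\delta\le t^{-1/13}\le1/2$ and $\tau\le16\delta^{-2}$. Let $T=e^{-(\log k)L}$. This is a self-adjoint Markov matrix that preserves the measure $d$ and commutes with $Q$. Moreover, $\|(I-Q)T\|\le1/k$.

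*The residual.* For $f\in H$, let $\bar f=\mathbb E\hat f$ be the mean of the code in Lemma 6, and put

$$e=f-T\bar f=(I-T)f+T(f-\bar f).$$

We have $\|f-\bar f\|^2\le C\log k\,\mathcal E(f)$. For $\lambda\ge0$ we also have $(1-k^{-\lambda})^2\le\lambda\log k$ and $\lambda k^{-2\lambda}\le1/\log k$. Therefore

$$\|e\|^2\le C\log k\;\mathcal E(f),\qquad\mathcal E(e)\le C\mathcal E(f). \tag{5}$$

*Amplification.* On $H$, define $A=\tau\,TQMQT\succeq0$. Lemma 7 gives $A\succeq T^2(I-2jL)$. At an eigenvalue $\lambda$ of $L$, the right side equals $\delta^x(1-x)$ with $x=2j\lambda$. This is at least $\sqrt\delta/2$ for $x\le1/2$, and at least $-\delta$ for all $x\ge0$. Inversion reverses the order of positive definite operators, so $R=2\delta(A+2\delta I)^{-1}$ satisfies

$$R^2\preceq R\preceq4\sqrt\delta\,I+8jL. \tag{6}$$

Let $\psi=\tau T(A+2\delta I)^{-1}Qe$. It lies in $H$, depends linearly on $f$, and satisfies

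$$QTM\psi=Qe-RQe,\qquad\|\psi\|^2\le64\delta^{-6}\|e\|^2\le C\sqrt t\,\log k\;\mathcal E(f). \tag{7}$$

*The combined code.* At node $u$, draw $v$ from $T(u,\cdot)$ and output $\hat f(v)+\tilde\psi(v)$. This is a code for $f$ of length $608k$ and sparsity 2. Its bias is

$$e-TM\psi=(e-Qe)+RQe-(I-Q)TM\psi .$$

By (3), (6) and Lemma 7, the three terms have squared norms at most

$$\mathcal E(e),\qquad4\sqrt\delta\,\|e\|^2+8j\mathcal E(e),\qquad C\|\psi\|^2/k^2 .$$

By (5), (7) and $t\le k$, the squared bias is at most $C(j+t^{-1/26}\log k)\,\mathcal E(f)$.

The total variance is at most the expected squared distance from $f$. Since $T$ preserves $d$, this is at most

$$3\Big(2\langle f,(I-T)f\rangle+\mathbb E\|f-\hat f\|^2+\mathbb E\|\tilde\psi\|^2\Big)\le C\sqrt t\,\log k\;\mathcal E(f).$$

*Averaging.* Average $\lfloor t/2\rfloor$ independent samples at each node. The length and the bias do not change, the sparsity is at most $t$, and the variance is divided by $\lfloor t/2\rfloor$. The expected squared error is at most

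$$C\big(j+t^{-1/26}\log k\big)\,\mathcal E(f)\le C\,\frac{\log k}{\log t}\,\mathcal E(f).$$

Lemma 8 completes the proof. ∎

### 3.3. Discussion

After redundant rows are discarded and $BB^\top$ is factored, multiplication by $P=I-B^\top(BB^\top)^{-1}B$ costs $O(tn+k^2)$. With $t=\lceil k^\varepsilon\rceil$, where $0<\varepsilon\le1$, the projection costs $O(k^\varepsilon n+k^2)$ rather than $O(kn)$, and the loss is $O(1/\varepsilon)$. Splitting each row into its positive and negative parts doubles the number of rows and preserves the sparsity. Each constraint then prescribes a weighted size of the segment inside a region.

The guarantee holds at every iteration. Any feasible $\mathbf g$ in (1) has $|\mathbf g-\mathbf g^*|\le2\gamma$. Convert it to labels by $\hat{\mathbf y}=\bar y\mathbf 1+\|\mathbf y-\bar y\mathbf 1\|D^{-1/2}\mathbf g$ and threshold at zero. The mislabeled nodes have volume at most

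$$\|\hat{\mathbf y}-\mathbf y\|^2\le16\Lambda\,\frac{cut}{\lambda_{k+1}},$$

where $cut$ is the weight of the edges crossing the true segmentation.

The graph structure is essential. Replace $\mathcal L$ by a positive semidefinite matrix whose null space is a generic $k$-dimensional subspace. A finite loss forces the row space of $B$ to contain this subspace. If $B$ has $m$ rows, a dimension count shows that it needs at least $k(n-k-m)$ nonzero entries.

## 4. Related work

Algorithms for (1) are developed in [7, 20, 21], and a Lanczos method is analyzed in [22]. These papers treat $B$ as part of the input.

Inequality (2) is known in multigrid as a weak approximation property [11], and related conditions are used in graph coarsening [15]. For elliptic operators on Euclidean domains, Hou and Zhang [10] construct localized bases of optimal approximation order, with constants that depend on the operator and the dimension. For arbitrary graphs, the closest result is due to Oveis Gharan and Trevisan [17]. They find a partition into at most $k$ parts with inner conductance $\Omega(\lambda_{k+1}/k^2)$. Through Cheeger's inequality, this gives one coefficient per node and a loss of $\mathrm{poly}(k)/\lambda_{k+1}$. We know of no earlier result that determines how the loss depends on sparsity.

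Kwok et al. [12, Lemma 3.1] approximate one scalar function by an $O(k)$-step function, with squared error $O(\mathcal E(f))$ in our normalization. The steps depend on that function, whereas (2) needs one system for all functions. Lemma 3 is a vector-valued analogue of their lemma. Higher-order Cheeger inequalities [13, 14] produce disjoint sets of small conductance, but do not assert that these approximate other functions. Sparse covers [2] have a tradeoff of similar shape between overlap and radius, governed by $n$ rather than $k$.

Several tools in the proof are borrowed. Tensor powers are a standard way to bound families of nearly orthogonal vectors [1]. The radii in Lemma 3 follow Mettu and Plaxton [16], and its kernel is a classical positive definite kernel on hyperbolic space [8]. Lemma 5 is the argument of [3], with the weighted potential of [5] and the higher-rank updates of [6]. The determinant potential in Lemma 8 is related to online row sampling [4], and the final averaging is Maurey's empirical method [18].

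## 5. Lower bound

We now show that Theorem 1 has the right order. The examples have bounded degree, and the poorly determined vectors are actual segmentations. The bound allows arbitrary real coefficients and restricts only their total number.

**Theorem 2** *For every $a\ge1$ there is $c_a>0$ with the following property. For all integers $2\le t\le k$, there is a connected 4-regular graph on $n>k$ nodes such that every $B$ with at most $k^a$ rows and at most $tn$ nonzero entries leaves some bisection with*

$$\gamma^2\ge c_a\,\frac{\log k}{\log t}\cdot\frac{Ncut}{\lambda_{k+1}} .$$

**Proof** Let $N$ be the least even integer with $N\ge40t\log(5k^a)$. Take a 3-regular graph $\Gamma$ on $N$ nodes whose Laplacian $L_\Gamma$ has second eigenvalue at least an absolute constant $c_0>0$. Such expanders exist for every even $N\ge4$; see [9].

We use the replacement product of the cube with $\Gamma$. The nodes are the pairs $(x,i)\in\{\pm1\}^N\times\{1,\dots,N\}$. Join $(x,i)$ to $(x,i')$ when $ii'$ is an edge of $\Gamma$, and to $(x',i)$, where $x'$ is $x$ with coordinate $i$ flipped.

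*The spectrum.* For $S\subseteq\{1,\dots,N\}$, the functions $z_i\prod_{l\in S}x_l$ with $z\in\mathbb R^N$ form an invariant subspace. On it, $\mathcal L$ acts as $(L_\Gamma+2\operatorname{diag}1_S)/4$. The second eigenvalue of this block is at least $c_0/4$. If $S\ne\emptyset$ and $z=\alpha\mathbf 1+z'$ with $z'\perp\mathbf 1$, then $\alpha^2|S|\le2\sum_{i\in S}z_i^2+2|z'|^2$, so

$$|z|^2\le\frac N{|S|}\Big(2\sum_{i\in S}z_i^2+3|z'|^2\Big).$$

The first eigenvalue of the block is therefore at least $|S|/(CN)$.

Let $s\ge1$ be the least integer with $\sum_{i\le s}\binom Ni>k$. At most $k$ blocks have $|S|<s$, so $\lambda_{k+1}\ge s/(CN)$. Also $(eN/s)^s>k$. With $\sigma=(\log k)/s$ and $N\le C_at\log k$, this gives

$$\sigma<\log(eC_at\sigma)\le\log(eC_at)+\sigma/2 .$$

Hence $s\ge c'_a\log k/\log t$ for some $c'_a>0$.

The bisection by the sign of $x_l$ has $Ncut=1/(2N)$, so $Ncut/\lambda_{k+1}\le C/s$. It remains to show that one of these $N$ bisections has $\gamma^2\ge1/8$.

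*The constraints.* Project each coordinate function $x_l$ onto the row space of $B$. At a node $u=(x,i)$, the resulting vector is $\hat x(u)=\sum_rB_{ru}\,p_r$ for some fixed vectors $p_r\in\mathbb R^N$. At least half of the columns of $B$ have at most $2t$ nonzero entries. At those nodes, $\hat x(u)$ lies in one of at most $k^{2at}$ subspaces of dimension at most $2t$.

The unit sphere of each subspace has a $1/2$-net of size at most $5^{2t}$. If the projection of $x$ onto the subspace has squared length at least $N/2$, then some net point has inner product at least $\sqrt{N/8}$ with $x$. By Hoeffding's inequality, the fraction of $x$ for which this happens in any of the subspaces is at most $(5k^a)^{2t}e^{-N/16}\le1/4$.

At least a quarter of the nodes therefore have $|x-\hat x(u)|^2\ge N/2$. The average of $|x-\hat x(u)|^2$ over the nodes equals the sum of $\gamma^2$ over the $N$ bisections, so one of them has $\gamma^2\ge1/8$. ∎

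Since $610k\le k^{11}$ for $k\ge2$, Theorems 1 and 2 match throughout the range $2\le t\le k$.

## 6. Conclusion

We have determined the price of sparsity in linearly constrained normalized cut. With $O(k)$ constraints and $t$ coefficients per node, the worst-case loss relative to $k$ eigenvectors is $\Theta(\log k/\log t)$.

The result concerns which constraints exist. Its constants are not optimized, and we have not bounded the time needed to construct $B$. It would be useful to find such constraints without first computing the eigenvectors, and to understand how they behave when the measurements $\mathbf c$ are noisy.
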